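# A Short Proof of the Risk Bound for Binary Classification in Extreme Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

When a label must be predicted from an unusually large input, it is natural to train a classifier on the directions of the $k$ largest observations only. Jalalzai, Clémençon and Sabourin showed that, over a class of VC dimension $V$, the estimation error of this procedure is of order $\sqrt{V/k}$, with no logarithmic factor. Their argument calls on a maximal inequality for rare events, which itself depends on martingale concentration and on metric entropy bounds. This paper gives a short proof, with explicit constants, in which the only imported fact about VC classes is Sauer's counting lemma. The $k$ largest observations are traded for the first $k$ exceedances of a threshold, which are independent. The logarithm is then removed by revealing the coordinates of a worst-case classifier in greedy order of Shannon entropy. An example shows that the original statement needs a correction when the confidence level tends to zero, and the bound proved here supplies it.

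## 1 Introduction

Binary classification asks for a rule $g$ that predicts a label $Y\in\{-1,+1\}$ from an input $X\in\mathbb R^d_+$, given independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$. The overall probability of error says little about rare, large inputs. Jalalzai, Clémençon and Sabourin [10] therefore study the conditional risk

$$L_t(g)=\mathbb P\{Y\ne g(X)\mid \|X\|>t\} \tag{1}$$

for large $t$. They first show that, under heavy-tail assumptions, an asymptotically optimal rule needs only the direction of $X$. Their main result, Theorem 2 in [10], then bounds the excess risk of a rule that minimizes the number of errors on the $k$ largest observations.

The published proof reduces this result to a VC inequality for low probability regions due to Goix, Sabourin and Clémençon [7]. Behind that inequality lie a Bernstein-type martingale inequality [12] and the sharp bound on the Rademacher averages of a VC class. The latter is obtained from chaining and packing estimates [6, 8]; see [1] for a recent account. Lhaut, Sabourin and Segers [11] obtain variants with explicit constants by conditioning on the number of points in the rare region. The variant singled out in the survey [3] carries a factor $\sqrt{\log k}$, so it does not yield the theorem of [10]. For ordinary samples, the simplified proof of the sharp VC bound by Csikós and Mustafa [5] still goes through a bound with a logarithm, then a packing lemma, then chaining along maximal packings.

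The aim here is to prove the theorem without any of these results. The argument has two parts. First, the $k$ largest observations nearly coincide with an i.i.d. sample of size exactly $k$ from the conditional distribution, so no empirical process theory for rare events is required. Second, the sharp bound for that sample follows from Sauer's lemma and the chain rule for entropy. This second part uses no nets, no packing numbers and no concentration inequality for suprema.

Several ingredients come from earlier work. Controlling the random threshold through the number of exceedances is an idea used in [10], and our coupling is a fixed-size counterpart of the conditioning in [11]. The symmetrization is that of Vapnik and Chervonenkis [18]. Bounding a bias by an amount of information follows [9, 16]. Summing such bounds over scales is the chaining of mutual information of [2, 19], and [19] recovers the VC rate from a chain built in the empirical metric. Conditioning on a few coordinates to control the others appears in Haussler's packing argument [8] and in the pinning lemma [13, 14]. What is new, to our knowledge, is to let a greedy ordering of the coordinates generate the scales. Sauer's lemma then bounds both the information spent and the approximation error, and the metric part of the theory becomes unnecessary.

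Section 2 sets out the framework and recalls the optimality theorem of [10]. Section 3 states the risk bound and discusses its proof. Section 4 gives the example concerning the confidence level, and Section 5 concludes. The background facts and the full proofs of the theorems are in the Appendix.

## 2 Probabilistic Framework - Optimal Rules

This section explains why classifiers depending only on the direction are considered. Its two assumptions are not needed for the risk bound of Section 3.

### 2.1 Regularly Varying Class Distributions

Let $S$ be the set of unit vectors of $\mathbb R^d_+$ and $\Theta(x)=x/\|x\|$, with $\Theta(0)\in S$ arbitrary. Write $p_\pm=\mathbb P\{Y=\pm1\}$ and $\eta(x)=\mathbb P\{Y=1\mid X=x\}$.

**Assumption 1** *There are nonzero measures $\mu_+,\mu_-$ on $\mathbb R^d_+\setminus\{0\}$, finite on sets bounded away from the origin, such that $t\,\mathbb P\{X/t\in A\mid Y=\pm1\}\to\mu_\pm(A)$ as $t\to\infty$, for every Borel set $A$ bounded away from the origin with $\mu_\pm(\partial A)=0$.*

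Put $\Phi_\pm(B)=\mu_\pm\{x:\|x\|>1,\ \Theta(x)\in B\}$ and $\Phi=p_+\Phi_++p_-\Phi_-$. Define a limit pair by

$$\mathbb P\{\Theta_\infty\in B,\ Y_\infty=\pm1\}=p_\pm\Phi_\pm(B)/\Phi(S).$$

Applied to truncated cones, Assumption 1 shows that the law of $\Theta(X)$ given $\|X\|>t$ converges weakly to that of $\Theta_\infty$ (see *e.g.* [15]).

### 2.2 Asymptotic Risk - Criterion and Optimality

Set $\eta_\infty(\theta)=\mathbb P\{Y_\infty=1\mid\Theta_\infty=\theta\}$.

**Assumption 2** (UNIFORM CONVERGENCE OF THE POSTERIOR) *The function $\eta_\infty$ is continuous on $S$, and $\varepsilon_t:=\sup_{\|x\|>t}|\eta(x)-\eta_\infty(\Theta(x))|\to0$ as $t\to\infty$.*

Let $L_t^*=\inf_g L_t(g)$, the infimum being over all measurable classifiers. Let $L_\infty(g)=\limsup_{t\to\infty}L_t(g)$ and $g_\infty^*(x)=2\cdot\mathbb 1\{\eta_\infty(\Theta(x))\ge1/2\}-1$.

**Theorem 1** (OPTIMAL RULES, [10]) *Under Assumptions 1 and 2,*

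$$\lim_{t\to\infty}L_t^*=\inf_g L_\infty(g)=L_\infty(g^*_\infty)=\mathbb E\min\{\eta_\infty(\Theta_\infty),1-\eta_\infty(\Theta_\infty)\}.$$

Appendix B proves this in a few lines, without the case analysis around $\eta_\infty=1/2$ made in [10].

## 3 Risk Minimization over the Largest Observations

Let $\mathcal G_S$ be a class of classifiers on $S$, acting on $\mathbb R_+^d$ through $\Theta$. Fix $\tau\in(0,1)$, let $t_\tau$ satisfy $\mathbb P\{\|X\|>t_\tau\}=\tau$, and suppose that $k=\lfloor n\tau\rfloor\ge1$. Rank the sample so that $\|X_{(1)}\|\ge\dots\ge\|X_{(n)}\|$, breaking ties arbitrarily, and let $Y_{(i)}$ be the label of $X_{(i)}$. The empirical risk is

$$\widehat L_k(g)=\frac1k\sum_{i=1}^k\mathbb 1\{Y_{(i)}\ne g(\Theta(X_{(i)}))\}. \tag{2}$$

The model bias is $b_\tau=\inf_{g\in\mathcal G_S}L_{t_\tau}(g)-L^*_{t_\tau}$. As usual, minimizers and suprema over $\mathcal G_S$ are taken to be measurable. Logarithms are natural.

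**Theorem 2** *Let $\mathcal G_S$ have VC dimension $V<\infty$, and let $\widehat g_k$ be any minimizer of (2) over $\mathcal G_S$. For every $\delta\in(0,1)$, with probability larger than $1-\delta$,*

$$L_{t_\tau}(\widehat g_k)-L^*_{t_\tau}\le 40\sqrt{\frac{V+\log(5/\delta)}{k}}+b_\tau. \tag{3}$$

*In particular, for any $\delta_0\in(0,1)$ and all $\delta\le\delta_0$, the inequality of [10],*

$$\begin{aligned}L_{t_\tau}(\widehat g_k)-L^*_{t_\tau}\le{}&\frac1{\sqrt k}\Big(\sqrt{2(1-\tau)\log(2/\delta)}+C\sqrt{V\log(1/\delta)}\Big)\\&+\frac1k\Big(5+2\log(1/\delta)+\sqrt{\log(1/\delta)}\,(C\sqrt V+\sqrt2)\Big)+b_\tau,\end{aligned} \tag{4}$$

*holds with probability larger than $1-\delta$, where $C=40\sqrt{1+3/\log(1/\delta_0)}$. For $\delta\le1/2$ one may take $C=93$.*

**Remark 1** (ON THE RANGE OF $\delta$) *In [10], inequality (4) is stated with one constant $C$ for all $\delta\in(0,1)$. Section 4 shows that this is false as $\delta\to1$, even if $C$ may depend on the class and the distribution. The restriction $\delta\le\delta_0$ therefore cannot be removed. Inequality (3) needs no restriction, and it replaces the product $V\log(1/\delta)$ by a sum.*

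The heart of the proof is a statement about the discrete cube. The VC dimension of $A\subset\{-1,+1\}^k$ is the largest size of a set of coordinates on which $A$ realizes every sign pattern.

**Lemma 1** *Let $A\subset\{-1,+1\}^k$ be nonempty, with VC dimension at most $V$ for some integer $V\ge1$, and let $u>0$. The proportion of vectors $s\in\{-1,+1\}^k$ such that*

$$\max_{a\in A}|\langle s,a\rangle|>15\sqrt{k(V+u)}$$

*is less than $e^{-u}$.*

**Remark 2** (ON THE MECHANISM) *Let $a$ be the best match in $A$ for a random sign vector $\sigma$. By Sauer's lemma, any $m\ge V$ coordinates of $a$ have entropy at most $h=V\log(em/V)$, so they reveal at most $h$ units of information about $\sigma$. If they are chosen greedily, every other coordinate of $a$ has conditional entropy at most $h/m$, so they nearly determine $a$. The proof combines these two facts at $m=4V,16V,\dots$ by the Cauchy–Schwarz inequality. This telescoping sum is all that remains of chaining. Drawing $\sigma$ from the exceptional set gives the tail bound in the same computation.*

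## 4 An Illustrative Example

The following example justifies Remark 1. Fix $1000$ distinct points of $S$ in dimension $d=2$. Let $X=RU$, where $U$ is uniform on these points and $\mathbb P\{R>t\}=1/t$ for $t\ge1$. Let $\mathbb P\{Y=1\}=0.9$, with $R,U,Y$ independent. Assumptions 1 and 2 hold with $\eta=\eta_\infty=0.9$.

Let $\mathcal G_S$ consist of all classifiers equal to $-1$ outside the chosen points. Then $V=1000$, $L_{t_\tau}^*=0.1$ and $b_\tau=0$. Take $n=10^4$ and $\tau=10^{-2}$, so that $k=100$.

One minimizer of (2) takes a majority vote at each direction seen among the $k$ largest observations and predicts $-1$ elsewhere. It predicts $-1$ on at least $900$ of the directions. Its excess risk is thus always at least $0.9\times(0.9-0.1)=0.72$.

For any fixed $C$, however, the right-hand side of (4) tends to $\sqrt{1.98\log2}/10+0.05<0.17$ as $\delta\to1$. Hence (4) fails with probability one when $\delta$ is close enough to $1$. The same computation shows that $C$ must be at least of order $(\log(1/\delta_0))^{-1/2}$ as $\delta_0\to1$, which is the order given by Theorem 2.

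## 5 Conclusion

The rate $\sqrt{V/k}$ for classification in extreme regions follows from a coupling, a symmetrization and one entropy computation on the cube. The proof uses the norm only to rank the observations, so it applies to any fixed real-valued score. The constants have not been optimized. As in Theorem 2 of [10], the error caused by an empirical standardization of the margins is not covered; see [3] for results on that question.

# APPENDIX

## A Sauer's lemma and Shannon entropy

Sauer's lemma [17] is used in the following form. If $A\subset\{-1,+1\}^k$ has VC dimension at most $V$ and $m\ge V\ge1$ are integers, then $A$ realizes at most $\sum_{i=0}^V\binom mi\le(em/V)^V$ patterns on any set of at most $m$ coordinates.

For random variables with finitely many values, we use three basic properties of the entropy $H$ ([4], Chapter 2):

- the chain rule $H(U,W)=H(W)+H(U\mid W)$ holds;
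- further conditioning does not increase entropy;
- $H(U)$ is at most the logarithm of the number of values of $U$, with equality when $U$ is uniform.

If $\zeta\in\{-1,+1\}$ has mean $x$, then

$$\log2-H(\zeta)=\tfrac12\big[(1+x)\log(1+x)+(1-x)\log(1-x)\big]=\sum_{l\ge1}\frac{x^{2l}}{2l(2l-1)}.$$

The coefficients are positive and sum to $\log 2$, so this quantity lies between $x^2/2$ and $x^2\log2$. Applying both bounds conditionally on $W$ and averaging gives

$$\mathbb E\big[(\zeta-\mathbb E[\zeta\mid W])^2\big]\le\frac{H(\zeta\mid W)}{\log2},\qquad \mathbb E\big[\mathbb E[\zeta\mid W]^2\big]\le2\big(\log2-H(\zeta\mid W)\big). \tag{5}$$

## B Technical proofs

### Proof of Theorem 1

For every classifier $g$,

$$L_t(g)=\mathbb E\big[\eta(X)\mathbb 1\{g(X)=-1\}+(1-\eta(X))\mathbb 1\{g(X)=1\}\ \big|\ \|X\|>t\big].$$

Replacing $\eta$ by $\eta_\infty\circ\Theta$ changes this by at most $\varepsilon_t$, uniformly in $g$. The modified criterion is minimized by $g^*_\infty$, with value

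$$v_t=\mathbb E\big[\min(\eta_\infty,1-\eta_\infty)(\Theta(X))\ \big|\ \|X\|>t\big].$$

Hence $L_t^*$ and $L_t(g_\infty^*)$ are both within $\varepsilon_t$ of $v_t$. By weak convergence and continuity of $\eta_\infty$, we have $v_t\to\mathbb E\min(\eta_\infty,1-\eta_\infty)(\Theta_\infty)$. Finally, every $g$ satisfies $L_\infty(g)\ge\lim_t L_t^*$. ∎

### Proof of Lemma 1

Suppose that at least $2^ke^{-u}$ vectors $s$ satisfy the inequality, and let $\sigma$ be uniform among them. Then $H(\sigma)\ge k\log2-u$. Choose $a\in A\cup(-A)$, as a function of $\sigma$, such that

$$\langle\sigma,a\rangle>15\sqrt{k(V+u)}. \tag{6}$$

We obtain a contradiction by bounding $\mathbb E\langle\sigma,a\rangle$.

**Greedy ordering.** Renumber the coordinates, one at a time, so that $a_l$ has the largest conditional entropy given $a_1,\dots,a_{l-1}$ among the coordinates not yet numbered. This ordering is deterministic, since it depends only on the law of $a$. Coordinates already numbered have conditional entropy zero. Hence, for all $i$ and all $l\le m\le k$,

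$$H(a_i\mid a_1,\dots,a_m)\le H(a_i\mid a_1,\dots,a_{l-1})\le H(a_l\mid a_1,\dots,a_{l-1}).$$

Averaging over $l=1,\dots,m$ and using the chain rule,

$$H(a_i\mid a_1,\dots,a_m)\le H(a_1,\dots,a_m)/m. \tag{7}$$

**Two second moments.** For $j\ge1$, let $W_j$ consist of the first $\min(4^jV,k)$ coordinates of $a$. By Sauer's lemma it takes at most $2(e4^j)^V\le2^{(2j+3)V}$ values, so

$$H(W_j)\le(2j+3)V\log2. \tag{8}$$

Put $a^{(j)}=\mathbb E[a\mid W_j]$, $\sigma^{(j)}=\mathbb E[\sigma\mid W_j]$ and $a^{(0)}=0$. The first inequality in (5), together with (7) and (8), gives

$$\mathbb E\|a-a^{(j)}\|_2^2\le k(2j+3)4^{-j} \tag{9}$$

when $j\ge1$ and $4^jV\le k$. The bound also holds for $j=0$, where the left side is $k$, and for the remaining $j$, where it is zero.

Since $W_j$ is a function of $\sigma$,

$$\sum_{i=1}^kH(\sigma_i\mid W_j)\ge H(\sigma\mid W_j)=H(\sigma)-H(W_j)\ge k\log 2-u-H(W_j).$$

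The second inequality in (5) and (8) therefore give, for $j\ge1$,

$$\mathbb E\|\sigma^{(j)}\|_2^2\le2\big(u+H(W_j)\big)\le(2\log2)(2j+3)(V+u). \tag{10}$$

**Summation.** We have $a=\sum_{j\ge0}(a^{(j+1)}-a^{(j)})$, with finitely many nonzero terms. Both $a^{(j)}$ and $a^{(j+1)}$ are functions of $W_{j+1}$, so conditioning on $W_{j+1}$ yields

$$\mathbb E\langle\sigma,a^{(j+1)}-a^{(j)}\rangle=\mathbb E\langle\sigma^{(j+1)},a^{(j+1)}-a^{(j)}\rangle=\mathbb E\langle\sigma^{(j+1)},a-a^{(j)}\rangle.$$

Apply the Cauchy–Schwarz inequality with (9) and (10), and note that $\sqrt{(2j+3)(2j+5)}\le2j+4$. Then

$$\mathbb E\langle\sigma,a\rangle\le\sqrt{(2\log2)\,k(V+u)}\ \sum_{j\ge0}\frac{2j+4}{2^j}=12\sqrt{2\log2}\,\sqrt{k(V+u)}.$$

As $12\sqrt{2\log2}<15$, this contradicts (6). ∎

### Proof of Theorem 2

If $V=0$, the class has a single element and there is nothing to prove. Let $V\ge1$. Since $\widehat g_k$ minimizes $\widehat L_k$,

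$$L_{t_\tau}(\widehat g_k)-L^*_{t_\tau}\le2\sup_{g\in\mathcal G_S}|\widehat L_k(g)-L_{t_\tau}(g)|+b_\tau,$$

so (3) follows from Theorem 3 below. For $\delta\le\delta_0$,

$$V+\log(5/\delta)\le V\big(3+\log(1/\delta)\big)\le\Big(1+\frac3{\log(1/\delta_0)}\Big)V\log(1/\delta).$$

The right side of (3) is thus at most $C\sqrt{V\log(1/\delta)/k}+b_\tau$. The other terms of (4) are nonnegative, so (4) follows. ∎

**Theorem 3** *In the setting of Theorem 2 with $V\ge1$, for every $\delta\in(0,1)$, with probability larger than $1-\delta$,*

$$\sup_{g\in\mathcal G_S}|\widehat L_k(g)-L_{t_\tau}(g)|\le20\sqrt{\frac{V+\log(5/\delta)}k}.$$

PROOF. Put $u=\log(5/\delta)$ and $r=\sqrt{(V+u)/k}$. Risks lie in $[0,1]$, so we may assume $r\le1$. Note that $r\ge1/\sqrt k\ge1/k$.

**Coupling.** Extend the sample to an infinite i.i.d. sequence, and call a term an exceedance if $\|X_i\|>t_\tau$. Let $\xi_1,\dots,\xi_k$ be the first $k$ exceedances. They are i.i.d. with law $Q$, the law of $(X,Y)$ given $\|X\|>t_\tau$. Indeed, summing over the waiting times gives

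$$\mathbb P\{\xi_1\in B_1,\dots,\xi_k\in B_k\}=\prod_{i=1}^k\sum_{m\ge0}(1-\tau)^m\,\tau\,Q(B_i)=\prod_{i=1}^kQ(B_i).$$

Let $\widetilde L(g)$ be the error rate of $g$ on $\xi_1,\dots,\xi_k$.

Let $I$ be the set of indices used in (2) and $J$ the set of indices of the $\xi_i$. Both have $k$ elements. Let $K$ be the set of indices of the exceedances among the first $n$ terms, and $N=|K|$. If $N\le k$, then $K\subset I\cap J$. If $N\ge k$, then $I\cup J\subset K$. In both cases $|I\setminus J|=|J\setminus I|\le|N-k|$, and so

$$\sup_g|\widehat L_k(g)-\widetilde L(g)|\le\frac{|N-k|}k\le\frac{|N-n\tau|}k+r.$$

The count $N$ is binomial with mean $n\tau\le2k$. For $|\lambda|\le1$ we thus have $\mathbb Ee^{\lambda(N-n\tau)}\le e^{n\tau(e^\lambda-1-\lambda)}\le e^{2k\lambda^2}$. Markov's inequality with $\lambda=\pm r$ gives $\mathbb P\{|N-n\tau|>3kr\}\le2e^{-kr^2}\le2e^{-u}$. Therefore

$$\mathbb P\Big\{\sup_g|\widehat L_k(g)-\widetilde L(g)|>4r\Big\}\le2e^{-u}. \tag{11}$$

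**Symmetrization.** Let $\widetilde L'(g)$ be the error rate on an independent copy $\xi'_1,\dots,\xi'_k$ of the exceedances. For fixed $g$, Chebyshev's inequality gives $\mathbb P\{|\widetilde L'(g)-L_{t_\tau}(g)|>r\}\le1/(4kr^2)\le1/4$. Conditionally on the $\xi_i$, apply this to a classifier with $|\widetilde L(g)-L_{t_\tau}(g)|>16r$, whenever one exists. We obtain

$$\tfrac34\,\mathbb P\Big\{\sup_g|\widetilde L(g)-L_{t_\tau}(g)|>16r\Big\}\le\mathbb P\Big\{\sup_g|\widetilde L(g)-\widetilde L'(g)|>15r\Big\}. \tag{12}$$

Write $f_g(x,y)=y\,g(\Theta(x))$, so that the loss of $g$ is $(1-f_g)/2$. Let $s_1,\dots,s_k$ be independent uniform signs, independent of both samples. Exchanging $\xi_i$ and $\xi'_i$ whenever $s_i=-1$ preserves their joint law. The right side of (12) therefore equals

$$\mathbb P\Big\{\sup_g\Big|\sum_{i=1}^ks_i\big(f_g(\xi_i)-f_g(\xi'_i)\big)\Big|>30kr\Big\}\le2\,\mathbb P\Big\{\sup_g\Big|\sum_{i=1}^ks_if_g(\xi_i)\Big|>15kr\Big\}.$$

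Given the $\xi_i$, the set $A=\{(f_g(\xi_i))_{i\le k}:g\in\mathcal G_S\}$ has VC dimension at most $V$, because multiplying coordinates by fixed signs does not affect shattering. Since $kr=\sqrt{k(V+u)}$, Lemma 1 bounds the last probability by $e^{-u}$. Hence

$$\mathbb P\Big\{\sup_g|\widetilde L(g)-L_{t_\tau}(g)|>16r\Big\}\le\tfrac83e^{-u}. \tag{13}$$

By (11) and (13), the supremum in the statement exceeds $20r$ with probability at most $\tfrac{14}3e^{-u}<\delta$. ∎
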